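# A Near-Optimal Trade-off Between Replication and Disk Reads for Exact Nearest Neighbor Retrieval in High Dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hashing indexes such as C2LSH identify a short list of candidate neighbors and then fetch the candidates from disk. We ask how objects should be placed on disk so that the *exact* $k$ nearest neighbors can be fetched with few seeks. Consider Euclidean queries that have at most $K$ objects within $c$ times the $k$-th neighbor distance, where $2i-1<c^2<2i+1$ for an integer $i$. For every data set and every $R\ge1$, we construct a random layout with $O(R\log K)$ copies per object in which each such query needs $\tilde O(1+(K/R^{i-1})^{1/i})$ seeks and reads $\tilde O(K)$ objects. All bounds hold in expectation. The hidden factors are polylogarithmic in $K$ and independent of the dimension and of the number of objects.

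We prove a lower bound in the indexability model that matches up to factors polylogarithmic in $K$ and the page size, even at recall $1/2$. The optimal exponent is therefore a step function of $c$, with jumps at $\sqrt3,\sqrt5,\sqrt7,\dots$. The same law holds in $\ell_p$ for $1\le p\le2$ with $c^p$ in place of $c^2$, and for general metrics with $c$ in place of $c^2$. In Euclidean space the layout can be built in polynomial time and searched with a memory-resident directory.

**Categories and Subject Descriptors:** H.3.1 [Content Analysis and Indexing]: Indexing Methods

**Keywords:** Nearest Neighbor Search, External Memory, Indexability, Random Walks

## 1. INTRODUCTION

A disk-based nearest neighbor (NN) search pays first to find candidates and then to fetch them. The C2LSH method of Gan, Feng, Fang and Ng [11] showed that $O(\log n)$ hash values per object suffice for the first task, in any dimension. When objects are large, such an index can stay in memory, and the disk is used only for the second task. The analysis of C2LSH does not control where the candidates are stored, so each of them may cost a seek.

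In low dimension one can store nearby objects together, at a cost exponential in the dimension [21]. In high dimension, Goswami, Jacob and Pagh [14] proved that exact $k$-NN retrieval can require $\Omega(k)$ page reads even with polynomial storage. Their Hamming instances, however, put the other objects barely farther from the query than its neighbors. Locality-sensitive hashing (LSH) is designed for queries with a gap between a radius $r$ and a radius $cr$. This suggests the following question.

> If only $K$ objects lie within distance $cr$ of the query, how many seeks are needed to fetch all objects within distance $r$, and how much does replication help?

We answer it up to logarithmic factors, for every $c>1$ whose square is not an odd integer. With about $R$ copies per object and about $K$ objects read, the worst-case number of seeks in Euclidean space is as follows (and is at least one).

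| Ratio $c$ | Seeks, up to logarithmic factors |
|---|---|
| $1<c<\sqrt3$ | $K$ |
| $\sqrt3<c<\sqrt5$ | $(K/R)^{1/2}$ |
| $\sqrt5<c<\sqrt7$ | $(K/R^2)^{1/3}$ |
| $\sqrt{2i-1}<c<\sqrt{2i+1}$ | $(K/R^{i-1})^{1/i}$ |

For example, take $c=1.75$. Storage $O(n\log K)$ gives $O((\sqrt K+K/B)\log^2K)$ expected page reads, for all page sizes $B$ and all radii at once. We know of no earlier layout of near-linear size whose number of seeks in this setting is sublinear in $K$ and independent of both $n$ and the dimension.

The construction uses a random walk that alternates between queries and their neighbors. In Euclidean space, such a walk travels distance about $\sqrt{2i-1}\,r$ in $2i-1$ steps. With constant probability it therefore ends at one of only $K$ objects. As the walk proceeds, the conditional probability of its actual endpoint then rises from about $1/K$ to $1$, so some step raises it only a little. If that step goes from a query to an object, it yields a layout with few seeks. If it goes from an object to a query, it yields a layout with few copies. There are $i$ steps of the first kind and $i-1$ of the second, which explains the exponents.

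The results concern static data, and they count reads of the objects themselves. The work of identifying the candidates is done in memory. Costs are measured against $K$, so the upper bound is useful when $K$ is not too much larger than $k$.

Section 2 defines the model and Section 3 describes the layout. Section 4 analyzes it and Section 5 proves the lower bounds. Sections 6 and 7 discuss related work and open questions.

## 2. PRELIMINARIES

### 2.1 Problem Settings

Let $P$ be a set of $n$ distinct objects in a metric space. We consider two kinds of spaces, each with an *exponent* $p$:

- $\mathbb R^d$ with the $\ell_p$ distance, where $1\le p\le 2$ and $d$ is arbitrary;
- an arbitrary metric space, for which we set $p=1$.

Write $\delta(x,y)=\mathrm{dist}(x,y)^p$. By Schoenberg's theorem [20], every finite subset of $\ell_p$ with $p\le2$ can be mapped into a Euclidean space so that $\delta$ becomes the squared distance. Thus $\delta$ is always a metric or a squared Euclidean distance.

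Let $N(q,r)$ be the set of objects within distance $r$ of $q$. Let $r_k(q)$ be the least $r$ with $|N(q,r)|\ge k$. An exact $k$-NN query is answered by fetching $N(q,r_k(q))$.

**Definition 1.** The ball with center $q$ and radius $r$ is *$(c,K)$-light* if $|N(q,cr)|\le K$.

Throughout, $c>1$, $p$ and the integer $i\ge1$ are constants, and $O(\cdot)$ hides dependence on them. For $K\ge2$ and $R\ge1$ put
$$A=A(K,R)=\max\{1,\ (K/R^{i-1})^{1/i}\}.$$

### 2.2 Layouts and Their Cost

A *layout* is a family of subsets of $P$, called *lists*, each stored contiguously. Its *size* is the total length of the lists. A *plan* for a ball is a set of lists whose union contains all objects of the ball. The number of lists in a plan is its number of *seeks*, and their total length is its *volume*.

If a page holds $B$ objects, a plan reads at most $2\cdot\text{seeks}+\text{volume}/B$ pages.

Our lower bounds use the indexability model [14, 17]. There a layout is any family of pages, each a set of at most $B$ objects. A query may choose its pages with full knowledge of the layout, and it retrieves the objects that they contain.

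## 3. THE WALK LAYOUT

In this section $i\ge2$ and $c^p>2i-1$. Set
$$\varepsilon=1-\frac{2i-1}{c^p},\qquad \eta=\frac{\varepsilon}{2K},\qquad \kappa=\frac{\varepsilon}{4i},\qquad A_0=\max\{1,(\eta R^{i-1})^{-1/i}\}.$$
Then $A_0=O(A)$ and $A_0^iR^{i-1}\ge1/\eta$.

### 3.1 Demands and Schemes

We begin with a single radius, scaled to be $1$, and a finite set $\mathcal Q$ of centers whose balls are $(c,K)$-light. A *demand* is a pair $(q,x)$ with $q\in\mathcal Q$ and $x\in N(q,1)$. Let $E$ be the set of demands.

A *scheme* is a random layout together with a choice, for each center, of lists to read. It *serves* $(q,x)$ if $q$ reads a list containing $x$.

**LEMMA 1.** *For every probability distribution $\mu$ on $E$ there is a scheme with the following properties.*

- $\mathcal P_1$: *Each object lies in at most $R$ lists in expectation.*
- $\mathcal P_2$: *Each center reads $O(A\log K)$ lists, of total length $O(K\log K)$, in expectation.*
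- $\mathcal P_3$: *A demand drawn from $\mu$ is served with probability at least $\gamma=\varepsilon^3/(256\,i)$.*

The construction follows, and the proof is in Section 4.2.

### 3.2 The Scheme for One Distribution

Let $\sigma$ and $\pi$ be the marginals of $\mu$ on centers and on objects. Ignore centers and objects of mass zero. We call $\pi(x)$ the *popularity* of $x$, and $\lfloor\log_2\pi(x)\rfloor$ its *class*.

**Step 1: Windows.** For each center $q$, choose $\tau_q$ to maximize the mass of the demands $(q,x)$ with $\eta\tau_q\le\pi(x)\le\tau_q$. Let $E'$ consist of these demands, over all $q$. Let $\nu$ be $\mu$ conditioned on $E'$, and let $\pi'$ be its marginal on objects. Call $x$ *regular* if $\pi'(x)\ge\kappa\pi(x)$.

**Step 2: Splitting.** Replace each center by several copies at the same location, one for each class that occurs among its demands in $E'$. Give each of these demands to the copy for its class. A center has at most $J=2+\log_2(1/\eta)=O(\log K)$ copies, and it will read every list that one of its copies reads. Now $\nu$ is a distribution on the edges of a bipartite graph between copies and objects.

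**Step 3: The walk.** Draw a copy $Z_0$ from the marginal of $\nu$. Given $Z_t$, draw an edge from $\nu$ conditioned on containing $Z_t$, and let $Z_{t+1}$ be its other endpoint. Stop at the object $U=Z_{2i-1}$. Every edge of this walk has law $\nu$, and all objects on the walk have the same class. Define
$$f_t(z,u)=\Pr[U=u\mid Z_t=z],\qquad\text{so that}\quad \sum_u f_t(z,u)=1 .$$

**Step 4: The lists.** Choose $t$ uniformly from $\{0,\dots,2i-2\}$. For each object $u$, choose an independent uniform $\theta_u\in(0,1)$ and form one list $L_u$.

- If $t$ is even, $L_u$ consists of the regular objects $y$ with $\theta_u\le f_{t+1}(y,u)$. A copy $v$ reads $L_u$ if $f_t(v,u)\ge\eta$ and $\theta_u\le A_0f_t(v,u)$.
- If $t$ is odd, $L_u$ consists of the regular objects $y$ with $f_t(y,u)\ge\eta$ and $\theta_u\le Rf_t(y,u)$. A copy $v$ reads $L_u$ if $\theta_u\le f_{t+1}(v,u)$.

Steps 1 and 2 are needed to keep the lists short. Without them, one popular object could collect a list of arbitrarily many unpopular ones.

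### 3.3 Serving Every Demand

**LEMMA 2.** *There is a random layout of expected size $O(|P|R\log K)$ in which every $q\in\mathcal Q$ has a plan for $N(q,1)$ with $O(A\log^2K)$ seeks and volume $O(K\log^2K)$, in expectation.*

PROOF. We use multiplicative weights [10]. Give each demand weight $1$, and run $T=\lceil4\ln(2|E|)/\gamma\rceil$ rounds. In round $j$, apply Lemma 1 to the normalized weights. Let $s_j(e)$ be the probability that the resulting scheme serves $e$, and multiply the weight of $e$ by $1-s_j(e)/2$.

By $\mathcal P_3$, each round multiplies the total weight by at most $1-\gamma/2$. Also $2^{-s}\le1-s/2$ for $s\in[0,1]$. Hence, for every $e$,
$$2^{-\sum_js_j(e)}\le|E|\exp(-\gamma T/2),$$
which gives $\sum_js_j(e)\ge\gamma T/4$.

The scheme of a uniformly random round therefore satisfies $\mathcal P_1$ and $\mathcal P_2$, and it serves every demand with probability at least $\gamma/4$. Take $\lceil(4/\gamma)\ln K\rceil$ independent samples of this scheme. Each demand is then unserved with probability at most $1/K$.

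Finally, add a singleton list for every object, and use these lists for the unserved demands. A center has at most $K$ demands, so it reads at most one singleton in expectation. □

### 3.4 All Radii at Once

C2LSH uses virtual rehashing to avoid a separate index for each radius. We need a similar saving. It comes from the fact that each object matters at only a constant number of scales.

Assume $n>K$. Fix $c'<c$ with $(c')^p>2i-1$, and put $\xi=c/c'$ and $\rho_j=\xi^j$ for $j\in\mathbb Z$. Given a $(c,K)$-light ball with center $q$ and radius $r>0$, *assign* $q$ to the largest $j$ with $|N(q,c'\rho_j)|\le K$. A power of $\xi$ in $[r,\xi r]$ satisfies this condition, so $j$ exists and $\rho_j\ge r$. Define
$$P_j=\{x\in P:\ (c'-1)\rho_j<r_{K+1}(x)\le(c+1)\rho_j\}.$$

**Observation 1.** *If $q$ is assigned to $j$, then $N(q,\rho_j)\subseteq P_j$. Moreover, $\sum_j|P_j|=O(n)$.*

PROOF. Let $x\in N(q,\rho_j)$. The set $N(x,(c'-1)\rho_j)$ is contained in $N(q,c'\rho_j)$, so it has at most $K$ objects. The set $N(x,(c+1)\rho_j)$ contains $N(q,c\rho_j)$, which has more than $K$ objects because $j$ is maximal. Thus $x\in P_j$.

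For a given $x$, membership in $P_j$ confines $\rho_j$ to an interval whose endpoints have constant ratio. So $x$ lies in $O(1)$ of the sets $P_j$. □

### 3.5 Nearest Neighbor Algorithm

In Euclidean space, the plan can be computed from a memory-resident directory. Fix $\alpha>0$ so that $c_1=c/(1+\alpha)^2$ satisfies $c_1^2>2i-1$. By the Johnson–Lindenstrauss lemma [18], there is a scaled Gaussian map $\Phi$ into $O(\log n)$ dimensions with the following property. For each fixed $q$, with probability at least $1-1/n$,
$$\|q-x\|\le\|\Phi q-\Phi x\|\le(1+\alpha)\|q-x\|\quad\text{for all }x\in P. \tag{1}$$

We build layouts for the set $\Phi(P)$ with ratio $c_1$, one for each $K=2,4,\dots,K_{\max}$. On disk, the lists hold the original objects. The directory holds $\Phi$, the points $\Phi(P)$, and the address and member identifiers of each list.

**Algorithm 1: exact $k$-NN**

1. Compute the $k$-th smallest value $\tilde r$ of $\|\Phi q-\Phi x\|$ over $x\in P$.
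2. Let $C=\{x:\|\Phi q-\Phi x\|\le(1+\alpha)\tilde r\}$.
3. Cover $C$ by lists using greedy weighted set cover. The weight of a list is the number of pages that it occupies.
4. Read these lists, and return the $k$ objects of $C$ nearest to $q$.

The algorithm does not need to know $K$.

## 4. THEORETICAL ANALYSIS

### 4.1 Two Inequalities for Walks

The first inequality is Ball's theorem that Hilbert space has Markov type 2 [5], in the form we need.

**LEMMA 3.** *The walk of Step 3 satisfies $\mathbb E\,\delta(Z_0,U)\le2i-1$.*

PROOF. If $\delta$ is a metric, use the triangle inequality. Otherwise, let $F$ send each vertex to its location in Euclidean space. Start the walk on a uniformly random side of the graph. This gives a stationary reversible chain $(Y_t)$, whose transition operator $T$ is self-adjoint with spectrum in $[-1,1]$. Since $1-\lambda^t\le t(1-\lambda)$ on this interval,
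$$\mathbb E\|F(Y_t)-F(Y_0)\|^2=2\langle F,(I-T^t)F\rangle\le2t\langle F,(I-T)F\rangle=t\,\mathbb E\|F(Y_1)-F(Y_0)\|^2\le t .$$
For odd $t$, reversing a walk that starts at an object gives a walk that starts at a copy. So the left side equals $\mathbb E\,\delta(Z_0,Z_t)$. □

The second inequality concerns a walk that never moves to a more popular object. This walk is not reversible. Fix a total order $\preceq$ on the objects along which $\pi$ is nondecreasing, and put
$$w_q(x)=\mu(q,x)/\sigma(q),\qquad W_q(x)=\sum_{y\preceq x}w_q(y).$$
Draw $X$ from $\pi$. Draw centers $Q$ and $Q'$ independently from $\mu$ conditioned on $X$. Finally, draw $Y$ from $w_{Q'}$ conditioned on $Y\preceq X$.

**LEMMA 4.** $\mathbb E\,\delta(Q,Y)\le3$.

PROOF. The metric case is again the triangle inequality. In the Euclidean case put $a=X-Q$, $a'=X-Q'$ and $b=Y-Q'$. These vectors have norm at most $1$, and $Y-Q=a-a'+b$.

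Let $h=\mathbb E[a\mid X]=\mathbb E[a'\mid X]$ and $m=\mathbb E[b\mid X,Q']$. Given $X$, the center $Q$ is independent of $(Q',Y)$. Therefore
$$\mathbb E\|Y-Q\|^2\le3+2\mathbb E\langle h,m\rangle-2\mathbb E\|h\|^2-2\mathbb E\langle a',m\rangle\le3+\tfrac12\mathbb E\|m\|^2-2\mathbb E\langle a',m\rangle .$$

It suffices to show that $2\mathbb E\langle a',m\rangle\ge\mathbb E\|m\|^2$. We use the classical computation behind Hardy's inequality [15]. Condition on $Q'$, and list its objects in the order $\preceq$. Let $w_j$ be their weights, $W_j$ the cumulative weights, and $a_j,m_j$ the corresponding values of $a',m$. With $W_0=0$ and $m_0=0$, we have $w_ja_j=W_jm_j-W_{j-1}m_{j-1}$. Hence
$$2w_j\langle a_j,m_j\rangle=2W_j\|m_j\|^2-2W_{j-1}\langle m_{j-1},m_j\rangle\ge w_j\|m_j\|^2+W_j\|m_j\|^2-W_{j-1}\|m_{j-1}\|^2 .$$
When we sum over $j$, the last two terms telescope to a nonnegative number. □

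We can now show that Step 1 keeps a constant fraction of the mass. This is why no factor $\log n$ enters the bounds.

**LEMMA 5.** $\mu(E')\ge\beta:=\varepsilon^2/16$.

PROOF. By Lemma 4 and Markov's inequality, $\Pr[Y\in N(Q,c)]\ge1-3/c^p\ge\varepsilon$. For $y\preceq x$, the bound $w_{q'}(x)\le W_{q'}(x)$ gives
$$\Pr[Y=y\mid Q,\ X=x]=\sum_{q'}\frac{\sigma(q')w_{q'}(x)}{\pi(x)}\cdot\frac{w_{q'}(y)}{W_{q'}(x)}\le\frac{\pi(y)}{\pi(x)},$$
where the sum is over centers with $w_{q'}(x)>0$.

The set $N(Q,c)$ has at most $K$ objects. So the probability that $Y\in N(Q,c)$ and $\pi(Y)<\eta\pi(X)$ is at most $K\eta=\varepsilon/2$. Consequently,
$$\Pr[\eta\pi(X)\le\pi(Y)\le\pi(X)]\ge\varepsilon/2. \tag{2}$$

Let $M_q$ be the $w_q$-mass of the window chosen for $q$. Given $Q'=q$, the event in (2) has probability at most
$$\sum_xw_q(x)\min\Big\{1,\frac{M_q}{W_q(x)}\Big\}\le\sqrt{M_q}\sum_x\frac{w_q(x)}{\sqrt{W_q(x)}}\le\sqrt{M_q}\int_0^1\frac{ds}{\sqrt s}=2\sqrt{M_q}.$$
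Thus $\mathbb E\sqrt{M_{Q'}}\ge\varepsilon/4$. By Jensen's inequality, $\mu(E')=\mathbb E M_{Q'}\ge\varepsilon^2/16$. □

### 4.2 Proof of Lemma 1

**A bound on column sums.** Lemma 5 gives $\pi'\le\pi/\beta$. Let $s$ be odd, and let $y$ be a regular object with $f_s(y,u)>0$. Then $y$ and $u$ have the same class, so $\pi(u)\le2\pi(y)$. By Bayes' rule,
$$f_s(y,u)=\Pr[Z_s=y\mid U=u]\,\frac{\pi'(u)}{\pi'(y)}\le\frac{2}{\beta\kappa}\Pr[Z_s=y\mid U=u].$$
Summing over $y$ gives
$$\sum_{y\text{ regular}}f_s(y,u)\le H:=\frac2{\beta\kappa}=O(1). \tag{3}$$

**Properties $\mathcal P_1$ and $\mathcal P_2$.** Suppose that $t$ is even. In expectation, an object $y$ lies in at most $\sum_uf_{t+1}(y,u)=1$ list, and a copy $v$ reads at most $\sum_uA_0f_t(v,u)=A_0$ lists. At most $1/\eta$ objects $u$ satisfy $f_t(v,u)\ge\eta$. By (3), each of their lists has expected length at most $H$. So $v$ reads expected volume at most $H/\eta$.

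Suppose that $t$ is odd. In expectation, an object lies in at most $R$ lists and a copy reads at most one list. Every member $y$ of $L_u$ has $f_t(y,u)\ge\eta$, so (3) gives $|L_u|\le H/\eta$.

Since $H/\eta=O(K)$ and a center has at most $J$ copies, both properties follow.

**Some step has a small ratio.** Put $F_t=f_t(Z_t,U)$, so that $F_{2i-1}=1$. Lemma 3 and Markov's inequality give $\Pr[U\in N(Z_0,c)]\ge\varepsilon$. The probability that $U\in N(Z_0,c)$ and $F_0<\eta$ is at most $K\eta=\varepsilon/2$. Hence $\Pr[F_0\ge\eta]\ge\varepsilon/2$.

Each of the $i$ objects on the walk has law $\pi'$, so it fails to be regular with probability at most $\kappa$. Thus, with probability at least $\varepsilon/4$, we have $F_0\ge\eta$ and all objects on the walk are regular. Consider such a walk.

Let $\Lambda_t=A_0$ for even $t$ and $\Lambda_t=R$ for odd $t$. If $F_{t+1}>\Lambda_tF_t$ for all $t\le2i-2$, then
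$$1=F_{2i-1}>A_0^iR^{i-1}\eta\ge1,$$
which is impossible. So there is a first $t$ with $F_{t+1}\le\Lambda_tF_t$. All earlier steps increase $F$, and therefore $F_t\ge\eta$.

Let $G_t$ be the event that $F_t\ge\eta$, that $F_{t+1}\le\Lambda_tF_t$, and that the object among $Z_t,Z_{t+1}$ is regular. We have shown that
$$\sum_{t=0}^{2i-2}\Pr[G_t]\ge\varepsilon/4. \tag{4}$$

**Property $\mathcal P_3$.** Fix $t$ and an edge $e=(v,x)$. Let $z$ and $z'$ be its endpoints on the sides visited at times $t$ and $t+1$. Let $D_e$ be the set of $u$ for which $G_t$ holds when $(Z_t,Z_{t+1},U)=(z,z',u)$.

Suppose that $u\in D_e$ and $\theta_u\le f_{t+1}(z',u)$. Then also $\theta_u\le\Lambda_tf_t(z,u)$ and $f_t(z,u)\ge\eta$, and $x$ is regular. In either case of Step 4, it follows that $x\in L_u$ and that $v$ reads $L_u$.

By the Markov property,
$$g_e:=\sum_{u\in D_e}f_{t+1}(z',u)=\Pr[G_t\mid Z_t=z,\ Z_{t+1}=z']\le1 .$$
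The thresholds $\theta_u$ are independent, so $e$ is served with probability at least $1-\exp(-g_e)\ge g_e/2$. The average of $g_e$ under $\nu$ is $\Pr[G_t]$.

Averaging over $t$ and using (4), an edge drawn from $\nu$ is served with probability at least $\varepsilon/(16i)$. Multiplying by $\mu(E')\ge\beta$ gives $\gamma$. □

### 4.3 Bound on Seeks and Space

**THEOREM 1.** *Consider either kind of space from Section 2.1, and let $c^p>2i-1$. For every $P$, $K\ge2$ and $R\ge1$, there is a random layout of expected size $O(nR\log K)$ with the following property. Every $(c,K)$-light ball, of any center and radius, has a plan with expected number of seeks*
$$O\Big(\big(1+(K/R^{i-1})^{1/i}\big)\log^2K\Big)$$
*and expected volume $O(K\log^2K)$. The constants depend only on $c$, $p$ and $i$.*

PROOF. If $i=1$, singleton lists suffice. They also handle balls of radius $0$. If $n\le K$, store $P$ as one list.

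Otherwise use the scales of Section 3.4. The centers assigned to $j$ give only finitely many distinct sets $N(q,\rho_j)$. Keep one center for each set. Apply Lemma 2 to these centers and the objects $P_j$, with radius $\rho_j$ and ratio $c'$.

Take the union of the resulting layouts. By Observation 1, its expected size is $O(nR\log K)$. Every light ball of positive radius has its objects contained in one of the sets $N(q,\rho_j)$, so the plan for that set covers it. □

### 4.4 Construction and Query Complexities

**THEOREM 2.** *Let $P\subset\mathbb R^d$ be Euclidean, let $c^2>2i-1$, and let $K_{\max}$ be a power of two with $2\le K_{\max}\le 2n$. The index of Section 3.5 can be built with $d\cdot n^{O(1)}$ arithmetic operations, where the exponent depends on $c$. In expectation, it stores $O(nR\log^2K_{\max})$ objects on disk and $O((n+d)\log n+nR\log^2K_{\max})$ words in memory.*

*For each fixed $q$ and $k$, event (1) has probability at least $1-1/n$. When it holds, Algorithm 1 returns the exact $k$ nearest neighbors. If also $K=\max\{2,|N(q,c\,r_k(q))|\}$ is at most $K_{\max}$, the expected number of page reads is*
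$$O\big((A(K,R)+K/B)\log^3K\big).$$

PROOF. The space bounds follow by summing Theorem 1 over the powers of two.

Assume (1). Then $r_k(q)\le\tilde r\le(1+\alpha)r_k(q)$, so $C$ contains $N(q,r_k(q))$. Every object whose image is within $c_1(1+\alpha)\tilde r$ of $\Phi q$ lies in $N(q,c\,r_k(q))$. Thus $\Phi(C)$ is the content of a $(c_1,K)$-light ball for $\Phi(P)$.

Apply Theorem 1 to the layout for the least power of two that is at least $K$. It gives a cover of $C$ by $O((A+K/B)\log^2K)$ pages in expectation. Greedy set cover loses a factor of at most $1+\ln|C|=O(\log K)$ [9].

It remains to build each layout in polynomial time. The steps of Section 3.2 take time polynomial in $n$ and $|E|$. So does computing the probabilities $s_j(e)$ in Lemma 2, because the thresholds are independent. We therefore only need a polynomial number of centers at each of the $O(n)$ nonempty scales.

Work in the projected space, with $c_1$ in place of $c$ in Section 3.4. Choose $\alpha'>0$ so that $c''=(c'-\alpha')/(1+\alpha')$ satisfies $(c'')^2>2i-1$. Take a grid whose cells have diameter $\alpha'\rho_j$, and keep the grid points within $(1+\alpha')\rho_j$ of $P_j$. The dimension is $O(\log n)$, so a volume bound shows that there are $n^{O(1)}$ such points.

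Let $q$ be assigned to $j$, with $N(q,\rho_j)$ nonempty. Its nearest grid point $\hat q$ is kept, and it satisfies
$$N(q,\rho_j)\subseteq N(\hat q,(1+\alpha')\rho_j),\qquad N(\hat q,c''(1+\alpha')\rho_j)\subseteq N(q,c'\rho_j).$$
So it suffices to apply Lemma 2 to $P_j$ with radius $(1+\alpha')\rho_j$ and ratio $c''$, taking as centers the kept grid points whose balls are light. □

Steps 1 and 2 of Algorithm 1 take $O((n+d)\log n)$ time in memory, which is also the query time bound of C2LSH. Step 3 involves only the lists that meet $C$.

## 5. LOWER BOUNDS

The lower bounds hold even for methods that miss half of the answer. A method has *recall $1/2$* if, for every query, it retrieves at least half of the $k$ nearest neighbors in expectation. Both the layout and the choice of pages may be random.

**THEOREM 3.** *Let $1\le p\le2$ and $c^p<2i+1$. For all $K\ge2$ and $R\ge1$, there are a data set in $\ell_p$, a value $k$ and a set of $k$-NN queries with $|N(q,c\,r_k(q))|\le K$, such that the following holds for every page size $B$. Any method with expected storage at most $Rn$ objects and recall $1/2$ reads*
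$$\Omega\left(\frac{(K/R^{i-1})^{1/i}}{\log(2B)}\right)$$
*pages in expectation on some query.*

PROOF. Let $D=\lceil4R\rceil$ and $k=\lfloor(K/D^{i-1})^{1/i}\rfloor$. If $k=0$, the claimed bound is at most a constant, and a one-object data set proves it. Assume $k\ge1$.

**The instance.** The queries are the words in $[D]^k$. The objects are the words obtained from them by replacing exactly one symbol by $*$. Join a query to an object if they agree outside the star. Each query has $k$ neighbors and each object has $D$, so $k|\mathcal Q|=Dn$.

Encode a symbol $s$ by the unit vector $e_s\in\{0,1\}^D$, and encode $*$ by the zero vector. If a query and an object disagree in $w$ positions other than the star, then $\delta=1+2w$. Hence $r_k(q)=1$, and the $k$ nearest neighbors of $q$ are its neighbors in the graph. Since $c^p<2i+1$, the objects within distance $c$ have $w\le i-1$. Their number is at most
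$$k\sum_{w\le i-1}\binom{k-1}{w}(D-1)^w\le k(kD)^{i-1}\le K .$$

**One page helps little.** Call a nonempty subgraph a *$j$-core* if its queries have degree at least $j$ and its objects have degree at least $2$. We claim that a $j$-core has at least $2^{j-1}$ objects.

This is clear for $j=1$. For $j\ge2$, take an object of the core, with its star in position $a$. Two of its queries in the core have different symbols $s,s'$ in that position. Restrict the core to the vertices with symbol $s$ in position $a$. Each remaining query loses at most one edge, and each remaining object loses none, so we obtain a $(j-1)$-core. The symbol $s'$ gives a second, disjoint one. The claim follows by induction.

Let $W$ be a page, let $\mathcal Q_W$ be the set of queries that read it, and put $\Delta=1+\lfloor\log_2B\rfloor$. In the graph between $W$ and $\mathcal Q_W$, repeatedly delete a query of degree at most $\Delta$ or an object of degree at most $1$. Every vertex is eventually deleted, because a $(\Delta+1)$-core has more than $B$ objects. The number of edges therefore satisfies
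$$e(W,\mathcal Q_W)\le|W|+\Delta|\mathcal Q_W|. \tag{5}$$

**Counting.** Sum (5) over all pages and take expectations. The recall condition gives
$$\frac{k|\mathcal Q|}2\le Rn+\Delta\sum_q\mathbb E[\text{pages read by }q].$$
Since $Rn\le Dn/4=k|\mathcal Q|/4$, some query reads at least $k/(4\Delta)$ pages in expectation. Finally, $k=\Omega((K/R^{i-1})^{1/i})$. □

A query with $k=K$ on a set of $K$ objects needs $\Omega(1+K/B)$ pages. Together with Theorems 1 and 3, this shows that for $2i-1<c^p<2i+1$ the optimal worst-case number of page reads is
$$1+K/B+(K/R^{i-1})^{1/i},$$
up to factors polylogarithmic in $K$ and $B$, and up to a factor $O(\log K)$ in storage. The case $p=1$ shows that $\ell_1$ is as hard as a general metric. Taking $B=K^2$ in Theorem 3 shows that the number of seeks in Theorem 1 is optimal up to the same logarithmic factors.

In Theorem 3, $n$ is exponential in $k$. One might therefore hope to improve the exponent by spending factors polylogarithmic in $n$. The next theorem rules this out when $R$ and $B$ are polynomial in $K$.

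**THEOREM 4.** *Let $1\le p\le2$ and $c^p<2i+1$, and fix $\zeta>0$ and $b\ge1$. If $R,B\le K^b$, then Theorem 3 holds with the bound $\Omega(K^{-\zeta}(K/R^{i-1})^{1/i})$ on a data set with $\log n\le(\log K)^{O(1)}$. The constants may depend on $\zeta$ and $b$.*

PROOF. See Appendix A. □

## 6. RELATED WORK

The indexability model is due to Hellerstein et al. [17]. The closest earlier work is by Goswami, Jacob and Pagh [14], who introduced high-dimensional $k$-NN search to this model. They prove $\Omega(k)$ lower bounds in $\ell_\infty$ for $c<3$ and in Hamming space for $c<1+1/(4k)$. For general metrics, the case $i=1$ of our lower bound is thus essentially theirs. Their upper bounds return approximate neighbors, using $O(kn)$ storage for ratio $3$ in any metric and polynomial storage for any fixed ratio in Hamming space. Theorem 1 covers the exact neighbors, and does so at every level of replication.

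Streppel and Yi [21] give external-memory approximate range reporting with an additive cost of $2^{O(d)}$. The disk-based LSH methods of [11, 12, 22] bound the search cost in terms of $n$. Ahle, Aumüller and Pagh [1] analyze exact range reporting by LSH in terms of the number of points near the query, but in internal memory. Recent work studies the refinement stage [23], and replication for a fixed routing rule [24].

Several of our tools are borrowed. Trading the radius of a cover against its overlap goes back to the region growing of Awerbuch and Peleg [4], and the case $p=1$ of Theorem 1 is in that spirit. Finding a step at which a random walk gains little information is a pointwise form of the entropy method; see [7]. Shared random thresholds are a form of correlated sampling [19], and using different thresholds for storing and reading follows asymmetric locality-sensitive filters [2]. Andoni et al. [3] build data-dependent partitions from spectral inequalities by duality. The use of $r_{K+1}$ as a local scale is familiar from [16]. Appendix A adapts the short code [6] and the link between locally testable codes and Cayley graphs [13].

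## 7. CONCLUSION

We have determined, up to logarithmic factors, how replication trades against disk reads for exact neighbor retrieval, when cost is measured by the number of objects in a larger ball. The answer does not depend on the dimension, and its exponent changes exactly when $c^p$ passes an odd integer.

Several questions remain open. We have not settled the boundary values, where $c^p$ is an odd integer. Our hard instances have $K=n^{o(1)}$, so better exponents may be possible when $K$ is polynomial in $n$. The lower bounds treat objects as indivisible and do not cover coded storage. Finally, the construction time is a polynomial of high degree, and we have not evaluated the layout experimentally.

## APPENDIX

### A. PROOF OF THEOREM 4

We take a quotient of the instance of Theorem 3 by a Reed–Muller code. Let $t$ be a sufficiently large constant. Let $D$ be a power of two in $[4R,8R)$, and let $k=2^m$ be the largest power of two with $k^iD^{i-1}\le K$. If there is no such $k$, or if $m\le t$, the claimed bound is at most a constant and a one-object data set proves it. Otherwise, identify the $k$ positions with $\mathbb F_2^m$, and the alphabet with a vector space $\Sigma$ of size $D$ over $\mathbb F_2$.

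**The code.** Let $\mathcal C_0$ be the binary code of polynomials of degree at most $m-t-1$. It has minimum distance $2^{t+1}$ and codimension at most $(m+1)^t$. Its words sum to zero over every affine subspace of codimension $t$.

Let $H$ be a uniformly random such subspace. Bhattacharyya et al. [8] proved that there is an absolute constant $\varepsilon_1>0$ such that every binary word $f$ at Hamming distance $w$ from $\mathcal C_0$ satisfies
$$\Pr_H\Big[\sum_{a\in H}f_a\ne0\Big]\ge\varepsilon_1\min\{1,\,2^{-t-1}w\}. \tag{6}$$
A given position lies in $H$ with probability $2^{-t}$. Two given distinct positions both lie in $H$ with probability at most $4^{-t}$.

Let $\mathcal C\subseteq\Sigma^k$ consist of the words $z$ such that $\lambda(z)\in\mathcal C_0$ for every linear map $\lambda:\Sigma\to\mathbb F_2$, applied to each position. Write $s_H(z)=\sum_{a\in H}z_a$.

**The instance.** A query is a coset of $\mathcal C$. An object is a pair $(a,z')$, where $a$ is a position and $z'$ is a coset of $\mathcal C+\Sigma e_a$. A query is adjacent to the objects whose cosets contain it. The degrees are again $k$ and $D$. Also $n\le kD^{(m+1)^t}$, so $\log n=O(\log^{t+1}K)$.

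Use one block of $D$ coordinates for each $H$. In this block, a query $z$ is encoded by $e_{s_H(z)}$. An object $(a,z')$ is encoded by $0$ if $a\in H$, and by $e_{s_H(z')}$ otherwise. After scaling,
$$\delta\big(z,(a,z')\big)=1+2^{t+1}\Pr_H[a\notin H,\ s_H(z-z')\ne0].$$

**Distances.** Let $w$ be the least weight of a word congruent to $z-z'$ modulo $\mathcal C+\Sigma e_a$. Put $w_0=\lceil4(i+1)/\varepsilon_1\rceil$, and take $t$ with $2^t>w_0$. If $w=0$, then $\delta=1$.

Suppose that $1\le w\le w_0$. A representative of least weight vanishes at $a$. The probability that $H$ avoids $a$ and contains exactly one position of its support is at least $w(2^{-t}-w4^{-t})$. Hence $\delta\ge1+2w(1-w_02^{-t})$.

Suppose that $w>w_0$, and let $y=z-z'$. We claim that some $\lambda(y)$ is at distance more than $w_0/2$ from $\mathcal C_0$. If not, let $u_\lambda$ be the error word of $\lambda(y)$, of weight at most $w_0/2$. Then $u_\lambda+u_{\lambda'}+u_{\lambda+\lambda'}$ is a codeword of weight less than $2^{t+1}$, so it is zero. Thus $u_\lambda=\lambda(u)$ for a single word $u$ with $y-u\in\mathcal C$. A random $\lambda$ keeps half of the support of $u$ in expectation, so $u$ has weight at most $w_0$. This contradicts $w>w_0$.

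By the claim and (6), $\Pr[s_H(y)\ne0]\ge(i+1)2^{-t}$. Subtracting $\Pr[a\in H]=2^{-t}$ gives $\delta\ge2i+1$.

For large $t$, these estimates show that the $k$ nearest neighbors of a query are its adjacent objects, and that $\delta>c^p$ whenever $w\ge i$. So at most $k(kD)^{i-1}\le K$ objects lie within distance $c$. The encoded objects are distinct: different positions $a$ are separated by some $H$, and for equal positions the same estimates apply.

**Cores.** Let $h=2^t-1$. Lift a $j$-core of this graph, with $j>h$, to the graph on $\Sigma^k$ from Theorem 3. Degrees are preserved. Fix a query $z$ of the lift.

For $l<h$, every query of the lift at Hamming distance $l$ from $z$ shares an object with at least $j-l$ queries of the lift at distance $l+1$. Each query at distance $l+1$ arises in this way from at most $l+1$ queries at distance $l$. By induction, at least $\binom jh$ queries of the lift lie at distance $h$ from $z$. They belong to distinct cosets of $\mathcal C$, because $2h<2^{t+1}$.

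A core with at most $B$ objects has at most $BD$ queries. Since $\binom jh\ge(j/h)^h$, no page contains a $(\Delta+1)$-core when $\Delta=\lceil h(BD)^{1/h}\rceil$. So (5) holds with this $\Delta$, and the counting step of Theorem 3 gives $k/(4\Delta)$ page reads. Finally, $BD\le8K^{2b}$, and choosing $t$ with $2b/h\le\zeta$ completes the proof. □
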